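# DNF are Teachable on Average with $2n/3+2$ Examples per Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average teaching dimension of a concept class is the mean number of labeled examples that a teacher needs in order to single out a member of the class. Lee, Servedio and Wan [10] bounded it by $O(ns)$ for at-most-$s$-term DNF over $n$ variables when $s\le(9/8)^{n/25}\approx1.005^n$, and for at-most-$s$-term monotone DNF when $s\le\frac14e^{n/72}$.

Our main result is an upper bound of $(2n/3+2+o(1))s$ for DNF for all $s\le(3/2)^n/n^6$. The order $ns$ is optimal for $s\le(3/2-\varepsilon)^n$. The bound is exact, including the additive 2, up to the threshold $s=(1.345\ldots)^n$, and it is not exact beyond that threshold. For monotone DNF we prove the bound $O(ns)$ with no restriction on $s$, and we show that over a wide range the true order is $ns/(\log^2s\,\log n)$, up to a doubly logarithmic factor. The main proof is an induction in which small teaching sets force the class to grow quickly with $s$, and quick growth in turn yields small teaching sets.

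## 1 Introduction

The number of examples needed to identify a Boolean function depends on who chooses them. In the model of Goldman and Kearns [5] they are chosen by a teacher who knows the target $f$ and the class $\mathcal C$ to which it belongs. The teacher must present a *teaching set*, that is, a sample with which $f$ is the only consistent member of $\mathcal C$. The size of a smallest such sample is the *teaching dimension* of $f$.

The maximum of this quantity over a class is often determined by a few degenerate concepts. To teach the constant 0 as a DNF formula, for instance, one must list all $2^n$ inputs, because any omitted input could be the only satisfying assignment of a term. The *average teaching dimension* $\mathrm{ATD}(\mathcal C)$, in which the target is uniform over $\mathcal C$, says more about the class as a whole.

Anthony *et al.* [2] bounded this average by $O(n^2)$ for Boolean threshold functions; see [1] for a recent geometric treatment. Kushilevitz *et al.* [9] showed that its largest possible order is $\sqrt{|\mathcal C|}$, and Kuhlmann [7] showed that it is bounded for classes of VC dimension 1. Kumar *et al.* [8] determined its order for the regions of a hyperplane arrangement in general position. Balbach [3] obtained a linear bound for 2-term DNF.

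The closest work to ours is that of Lee, Servedio and Wan [10]. They proved an $O(ns)$ bound for the class $\mathcal M_{\le s}$ of at-most-$s$-term monotone DNF when $s\le\frac14e^{n/72}$, and for the class $\mathcal D_{\le s}$ of at-most-$s$-term DNF when $s\le(9/8)^{n/25}$. Their bound is the one quoted in later work [6, 8], and we know of no improvement to it.

**Our Results.** We strengthen both theorems of [10]. Throughout, $\varepsilon>0$ is an arbitrary constant and $n$ is sufficiently large. Section 3 treats monotone DNF.

**Theorem 1.**

(a) *For every $s\ge1$ we have $\mathrm{ATD}(\mathcal M_{\le s})\le(n+2)s$.*

(b) *If $\log^6n\le s\le2^{\sqrt{n/\log n}}$, then*
$$\Omega\!\left(\frac{ns}{\log^2s\,\log n}\right)\le\mathrm{ATD}(\mathcal M_{\le s})\le O\!\left(\frac{ns\,\log\log(ns)}{\log^2s\,\log n}\right).$$

(c) *If $2^{\varepsilon n}\le s\le2^{n/5}$, then $\mathrm{ATD}(\mathcal M_{\le s})=\Theta(ns)$.*

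At the top of its range, part (b) gives $O(s\log n)$ in place of $O(ns)$. Section 4 proves our main theorem. Let $\varphi=(1+\sqrt5)/2$ and $\theta=3\varphi^{-5/3}=1.345\ldots$.

**Theorem 2.** *Let $1\le s\le(3/2)^n/n^6$.*

(a) *We have*
$$\Omega\!\left(s\log\frac{(3/2)^n}{s}\right)\le\mathrm{ATD}(\mathcal D_{\le s})\le\left(\frac{2n}3+2+O\!\left(\frac1n\right)\right)s.$$
*In particular, $\mathrm{ATD}(\mathcal D_{\le s})=\Theta(ns)$ for $s\le(3/2-\varepsilon)^n$.*

(b) *If $s\le(\theta-\varepsilon)^n$, then $\mathrm{ATD}(\mathcal D_{\le s})=\left(\frac{2n}3+2\pm2^{-\Omega(n)}\right)s$.*

(c) *If $s\ge(\theta+\varepsilon)^n$, then $\mathrm{ATD}(\mathcal D_{\le s})\le\left(\frac{2n}3+1.99\right)s$. Thus the base $\theta$ in (b) is optimal.*

The range of the $O(ns)$ bound therefore grows from about $2^{0.007n}$ terms to about $2^{0.585n}$ terms. For unrestricted $s$ we obtain $O(ns+s^{1.71})$, where the corresponding argument in [10] gives an exponent of about 147.

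The base $3/2$ marks a change in the problem. A formula with $n(3/2)^n$ independent uniform terms is a tautology with probability at least $1-(2/e)^n$, so from there on random formulas do not describe typical members of the class. (See [4] for more on covering by random subcubes.) We do not settle whether $O(ns)$ continues to hold beyond that point.

## 2 Preliminaries

Concepts are functions $f:\{0,1\}^n\to\{0,1\}$. A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. Since the target determines the labels, we regard a teaching set as a set of points. We write $TD(f)$ for the teaching dimension of $f$ in the class under discussion, so that $\mathrm{ATD}(\mathcal C)=\frac1{|\mathcal C|}\sum_{f\in\mathcal C}TD(f)$.

For $I\subseteq[n]$, the point $x^I$ is $x$ with the coordinates in $I$ flipped, and $x^i=x^{\{i\}}$. Distance means Hamming distance, and $\log$ has base 2. Implied constants are absolute, except that they may depend on $\varepsilon$ in statements that involve it.

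**DNF Formulas.** A *term* $T$ is a conjunction of literals on distinct variables. It *covers* the points that satisfy it, and $|T|$ is its number of literals. We allow the empty term and the empty formula. An *implicant* of $f$ is a term that covers only positive points. It is *prime* if deleting any literal destroys this property.

As in [10], $\mathcal D_s$ is the class of functions whose smallest DNF has exactly $s$ terms, and $\mathcal D_{\le s}=\bigcup_{0\le t\le s}\mathcal D_t$. The classes $\mathcal M_s$ and $\mathcal M_{\le s}$ are defined in the same way without negated literals. Averages over these classes are over functions, not formulas. A monotone function lies in $\mathcal M_s$ exactly when it has $s$ *minterms*, that is, minimal positive points.

We use two standard results. The first includes Hoeffding's bound for binomial variables.

**Fact 1 ([11]).** *Let $Z$ be a function of $m$ independent random variables that changes by at most 1 when one of them is changed. For $t\ge0$, each of $\Pr[Z\ge\mathbf EZ+t]$ and $\Pr[Z\le\mathbf EZ-t]$ is at most $e^{-2t^2/m}$.*

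**Fact 2 ([13]).** *The edges of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings.*

## 3 Monotone DNFs

The teaching sets of [5, 10] spend one negative example on each literal of the formula. We will see that a single negative example can serve many literals. In this section, monotone terms and points are both viewed as subsets of $[n]$.

**A bound for all $s$.** A *transversal* of a monotone function $f$ is a set $Y\subseteq[n]$ that meets every minterm. Equivalently, $[n]\setminus Y$ is negative. An *occurrence* is a pair $(T,i)$ with $T$ a minterm and $i\in T$. We say that $Y$ *isolates* $(T,i)$ if $Y\cap T=\{i\}$.

Let $c(f)$ be the least number of transversals that together isolate all occurrences. Minterms are pairwise incomparable, so $([n]\setminus T)\cup\{i\}$ is a transversal isolating $(T,i)$. Hence $c(f)\le ns$ for $f\in\mathcal M_s$.

**Lemma 1.** *With respect to $\mathcal M_{\le s}$, every $f\in\mathcal M_s$ satisfies $c(f)\le TD(f)\le s+c(f)$.*

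*Proof.* Replacing a minterm $T$ by $T\setminus\{i\}$ gives a strictly larger function in $\mathcal M_{\le s}$. A teaching set must therefore contain a negative point $z\supseteq T\setminus\{i\}$. The complement of $z$ is a transversal isolating $(T,i)$, which proves the lower bound.

For the upper bound, present the minterms and the complements of an optimal family of transversals. A consistent monotone function is 1 on each minterm $T$ of $f$ and 0 on each $T\setminus\{i\}$. So all $s$ minterms of $f$ are among its minterms. If it lies in $\mathcal M_{\le s}$, it has no others. □

Functions with fewer minterms can be hard to teach. We bound their total cost by counting pairs of concepts that differ at one point, a device used for threshold functions in [2].

**Lemma 2.** $\sum_{f\in\mathcal M_{\le s}}TD(f)\le2s|\mathcal M_{\le s}|+\sum_{f\in\mathcal M_s}c(f)$.

*Proof.* Any monotone function is taught by its minterms together with its maximal negative points. In view of Lemma 1, it suffices to show that there are at most $s|\mathcal M_{\le s}|$ pairs $(f,z)$ with $f\in\mathcal M_{\le s-1}$ and $z$ a maximal negative point of $f$.

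Adding the term $z$ to $f$ changes its value at $z$ only. The resulting function $g$ lies in $\mathcal M_{\le s}$ and has $z$ as a minterm. The map $(f,z)\mapsto(g,z)$ is injective, and each $g$ has at most $s$ minterms. □

Since $c(f)\le ns$, this proves Theorem 1(a).

**Sharing negative examples.** For the rest of the section let $s\le2^{n/5}$. Let $f=T_1\vee\cdots\vee T_s$, where the $T_a$ are independent uniform subsets of $[n]$. Let $\mathcal E$ be the event that no $T_a$ is contained in another. Then $\Pr[\mathcal E]\ge1-s^2(3/4)^n=1-o(1)$, and conditioned on $\mathcal E$ the function $f$ is uniform in $\mathcal M_s$.

In particular $|\mathcal M_s|=(1-o(1))2^{ns}/s!$, whereas $|\mathcal M_{\le s-1}|\le\sum_{j<s}2^{nj}/j!=o(|\mathcal M_s|)$. Lemmas 1 and 2 give
$$(1-o(1))\,\mathbf E[c(f)\mid\mathcal E]\le\mathrm{ATD}(\mathcal M_{\le s})\le2s+\mathbf E[c(f)\mid\mathcal E].\tag{1}$$

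In the next two proofs we do not condition on $\mathcal E$ unless we say so, and transversals and occurrences refer to the list $T_1,\dots,T_s$. Put $L=\log s$ and $K=L^2\log n$. The range of Theorem 1(b) is given by $s\ge\log^6n$ and $K\le n$.

**Lemma 3.** *If $s\ge\log^6n$ and $K\le n$, then $\mathbf E[c(f)\mid\mathcal E]=O(ns\log K/K)$.*

*Proof.* Choose the integer $k$ so that $\mu=s2^{-k}$ satisfies
$$\frac{L\ln n}{200}<\mu\le\frac{L\ln n}{100}.$$
For large $n$ we have $s\ge L^7\log^5n$. It follows that
$$L/2\le k\le L\le\sqrt{n/\log n},\qquad \mu2^{-k/2}=\mu^{3/2}s^{-1/2}\le1/K.$$
Let $P=1-2^{-k}$. The expected number of transversals of size $k$ is $N=\binom nkP^s$.

By Fact 1, $|T_1|\le n/2+\sqrt{n\log n}$ except with probability at most $n^{-2}$. Condition on such a $T_1$, fix $i\in T_1$, and put $m=n-|T_1|$. Let $X$ count the transversals of size $k$ that isolate $(T_1,i)$. Then $\mathbf EX=\binom m{k-1}P^{s-1}$. We have $\binom n{k-1}\ge\frac kn\binom nk$ and
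$$\binom m{k-1}\Big/\binom n{k-1}\ge\left(\frac{m-k}n\right)^k\ge2^{-k}\left(1-4\sqrt{\frac{\log n}n}\right)^k=\Omega(2^{-k}).$$
Hence $\mathbf EX\ge c_0k2^{-k}N/n$ for an absolute constant $c_0>0$.

Next we bound the variance. Let $Y,Y'$ be independent uniform $k$-sets whose intersection with $T_1$ is $\{i\}$, and let $u=|Y\cap Y'|-1$. A uniform term meets both sets with probability
$$1-2^{1-k}+2^{u+1-2k}\le P^2(1+2^{u+2-2k}).$$
Therefore
$$\frac{\mathbf E[X^2]}{(\mathbf EX)^2}\le\mathbf E_u\exp(\mu2^{u+2-k}).$$
If $u<k/2$, the exponential is $1+O(1/K)$. It is always at most $e^{2\mu}\le n^{k/25}$. Since $m\ge n/3$, we also have $\Pr[u\ge k/2]\le2^k(3k/n)^{k/2}\le n^{-k/4}$. As $k\to\infty$ and $K\le n$, we conclude that $\mathrm{Var}(X)=O((\mathbf EX)^2/K)$.

Now select each transversal of size $k$ independently with probability $1-e^{-\rho}$, where $\rho$ is defined by $\rho c_0k2^{-k}N/n=2\ln K$. By Chebyshev's inequality, the probability that no selected set isolates $(T_1,i)$ is
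$$\mathbf Ee^{-\rho X}\le e^{-\rho\mathbf EX/2}+\Pr[X<\mathbf EX/2]=O(1/K).$$
Removing the conditioning on $T_1$, we find that $O(ns/K)$ occurrences are missed in expectation. The expected number of selected sets is at most
$$\rho N=O\!\left(\frac{ns\log K}{\mu k}\right)=O\!\left(\frac{ns\log K}K\right).$$
On $\mathcal E$, each missed occurrence can be isolated by one further transversal. Since $\Pr[\mathcal E]=1-o(1)$, the lemma follows. □

**Limits on sharing.** The lower bounds come from showing that no transversal isolates too many occurrences.

**Lemma 4.** *For $2\le s\le2^{n/5}$ we have $\mathbf E[c(f)\mid\mathcal E]=\Omega(ns/K)$. If also $s\ge2^{\varepsilon n}$, then $\mathbf E[c(f)\mid\mathcal E]=\Omega(ns)$.*

*Proof.* Fix a set $Y$ of size $t\ge1$. A term misses $Y$ with probability $2^{-t}$ and meets it exactly once with probability $t2^{-t}$. Suppose that $Y$ is a transversal isolating at least $J$ occurrences. Then the first $J$ terms that meet $Y$ at most once all meet it exactly once. This has probability at most $(t/(t+1))^J$. A union bound over the terms gives the alternative estimate $(st2^{-t})^J$.

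Take $J=\lceil40K\rceil$. We use the first estimate for $t\le4L$. For $t>4L$ we have $st2^{-t}\le2^{-t/4}$, and we use the second. The probability that some transversal isolates $J$ occurrences is then at most
$$(n+1)^{4L}e^{-J/(5L)}+\sum_{t>4L}n^t2^{-tJ/4}=o(1).$$
With probability $1-o(1)$ there are at least $ns/4$ occurrences. This proves the first claim.

Now let $s\ge2^{\varepsilon n}$, and call a term *long* if it has at least $n/2$ variables. With probability $1-o(1)$, the long terms have at least $ns/6$ occurrences. The probability that some transversal has size below $\varepsilon n/2$ is at most $2^n\exp(-2^{\varepsilon n/2})=o(1)$.

If $|Y|=t\ge\varepsilon n/2$, a term is long and meets $Y$ exactly once with probability $\gamma2^{-t}$, where by Fact 1
$$\gamma=t\Pr[\mathrm{Bin}(n-t,\tfrac12)\ge n/2-1]\le te^{-(t-2)^2/(2n)}=2^{-\Omega(n)}.$$
Arguing as above, $Y$ is a transversal isolating $J'$ occurrences of long terms with probability at most $(\gamma/(1+\gamma))^{J'}$. For a large constant $J'=J'(\varepsilon)$ this is at most $4^{-n}$. A union bound over $Y$ proves the second claim. □

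Parts (b) and (c) of Theorem 1 follow from part (a), from (1), and from Lemmas 3 and 4. In part (b) we use that $s\le ns/K$ and $\log K=O(\log\log(ns))$.

## 4 DNFs

The proof in [10] identifies a family of well-structured functions and charges $2^n$ examples to every function outside it. This requires almost every formula to be well structured everywhere. We instead build a teaching set for every function in $\mathcal D_s$, in which a badly placed term incurs only a local cost (Section 4.2).

To bound the expected local cost, we need to know how the terms of a uniformly random function are distributed. This information comes from the ratios $|\mathcal D_{\le t}|/|\mathcal D_{\le t-1}|$, and those ratios can themselves be bounded using teaching sets. Section 4.3 combines the two steps in an induction on $s$. Section 4.4 shows how far the resulting bound is sharp.

### 4.1 Preliminaries

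From now on a term is identified with the subcube that it covers, so $R\subseteq T$ means that $R$ implies $T$. Its *dimension* is $\dim T=n-|T|$. There are $3^n$ terms, their average dimension is $n/3$, and each point lies in $2^n$ of them. Two terms *conflict* at a variable if they contain it with opposite signs. The number of conflicts equals the distance between the two subcubes.

Let $y\in T$. The *outward neighbors* of $y$ are the $|T|$ points $y^i$ for which $x_i$ occurs in $T$. The *antipode* of $y$ in $T$ is obtained by flipping all variables that do not occur in $T$. Following [10], we call $y$ a *cogent* point of $T$, with respect to $f$, if all its outward neighbors are negative.

**Lemma 5 ([10]).** *If a term $R$ covers $y\in T$ but none of its outward neighbors, then $R\subseteq T$.*

*Proof.* If $x_i$ occurs in $T$, then $R$ covers $y$ but not $y^i$. So $R$ contains the same literal on $x_i$ as $T$ does. □

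For every $f$, fix a DNF $\Phi=\Phi(f)$ that has the minimum number of terms and consists of prime implicants. By Lemma 5 and minimality, a cogent point of $T\in\Phi$ lies in no other term of $\Phi$. Call $T\in\Phi$ *good* if it has a cogent point whose antipode is also cogent, and *bad* otherwise.

A negative point $z$ is *visible* from a positive point $x$ if $z$ is the only negative point of the smallest subcube containing both. Let $W(f)$ be the number of triples $(T,x,z)$ in which $T\in\Phi$ is bad, $x\in T$, and $z$ either equals $x$ or is visible from $x$.

### 4.2 Teaching $\mathcal D_s$

**The teaching set.** Let $f\in\mathcal D_s$, and let $U$ be the set of positive points covered by no good term. The set $S(f)$ consists of:

- for each good term $T$, a pair $y_T,y'_T$ of cogent antipodes, together with the outward neighbors of $y_T$;
- every point of $U$, and every negative point visible from a point of $U$.

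The examples for a good term are those that Goldman and Kearns [5] use to teach a single monomial. The idea of placing them at cogent antipodes is from [10]. Clearly
$$|S(f)|\le\sum_{T\in\Phi}(|T|+2)+W(f).\tag{2}$$

**Correctness of the construction.**

**Lemma 6.** *For every $f\in\mathcal D_s$ and every choice of the cogent pairs, $S(f)$ is a teaching set for $f$ with respect to $\mathcal D_{\le s}$.*

*Proof.* Let $\Psi$ be a DNF with at most $s$ terms that agrees with $f$ on $S(f)$. Let $g$ be the number of good terms of $\Phi$. For each good $T$, choose $\widehat T\in\Psi$ covering $y_T$. Lemma 5 gives $\widehat T\subseteq T$, so $\widehat T$ misses $U$. These $g$ terms are distinct, because $y_T$ lies in no term of $\Phi$ other than $T$.

Suppose that $R\in\Psi$ covers a point $x\in U$. If $R$ contained a negative point, then one nearest to $x$ would be visible from $x$ and would belong to $S(f)$. Hence $R$ is an implicant of $f$.

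Consequently the terms of $\Psi$ that meet $U$, together with the good terms of $\Phi$, form a DNF for $f$. Since $f\in\mathcal D_s$, at least $s-g$ terms of $\Psi$ meet $U$. So every term of $\Psi$ either meets $U$ or is one of the $\widehat T$. In particular, all terms of $\Psi$ are implicants of $f$.

Now let $T$ be good, and let $R\in\Psi$ cover $y'_T$. Since $R$ is an implicant and $y'_T$ is cogent, Lemma 5 gives $R\subseteq T$. Thus $R$ misses $U$, and it misses $y_{T'}$ for every good $T'\ne T$. The only possibility left is $R=\widehat T$. Then $\widehat T$ contains two antipodes of $T$, so $\widehat T=T$.

We have shown that $\Psi$ covers all good terms, all of $U$, and no negative point. Hence it computes $f$. □

### 4.3 Average-case teaching dimension of DNFs

For the rest of the paper let $s\le(3/2)^n/n^6$ unless stated otherwise, and let $f$ be uniform in $\mathcal D_{\le s}$. Define
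$$a_t=|\mathcal D_{\le t}|,\qquad\lambda_t=t(2/3)^n,\qquad q_t=(1+6n\lambda_t)\,t\,3^{-n},$$
and write $\lambda=\lambda_s$ and $q=q_s$. Then $\lambda\le n^{-6}$, $q\le2s/3^n$ and $2^nq\le2\lambda$. We will prove by induction the growth condition
$$a_{t-1}\le q_ta_t\quad\text{for all }1\le t\le s.\tag{$G_s$}$$

The first consequence of $(G_s)$ is that $\Phi(f)$ is *spread*, in the sense of Talagrand [12].

**Lemma 7.** *Assume $(G_s)$, with $s\ge1$. Then $\Pr[f\notin\mathcal D_s]\le q$, and $\Pr[B\subseteq\Phi(f)]\le q^{|B|}$ for every set $B$ of terms.*

*Proof.* The first probability is $a_{s-1}/a_s$. If $B\subseteq\Phi(f)$, then $f$ is the disjunction of $B$ with a member of $\mathcal D_{\le s-|B|}$. So the second probability is zero if $|B|>s$, and otherwise it is at most $a_{s-|B|}/a_s$. Both claims follow because $q_t$ increases with $t$. □

**The cost of bad terms.** A bad term of dimension $d$ has $2^d$ points. The next lemma provides a factor $2^{-d}$ that pays for them.

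**Lemma 8.** *Let $p=(n+1)q$. For each term $T$ there is a family $\mathcal B_T$ of sets of terms other than $T$ such that:*

(i) *whenever $T$ is a bad term of $\Phi(f)$, some $B\in\mathcal B_T$ satisfies $B\subseteq\Phi(f)$;*

(ii) $\sum_{B\in\mathcal B_T}p^{|B|}=O(n^4\lambda\,2^{-\dim T})$.

*Proof.* Let $d=\dim T$. Call $R\ne T$ *close* if it has at most one conflict with $T$. Let $w(R)$ be the number of variables that occur in $R$ but not in $T$. Define
$$j_w=1\quad(0\le w\le2),\qquad j_w=2+\left\lfloor\frac{2^w}{8d}\right\rfloor\quad(3\le w\le d).$$
For each $0\le w\le d$, put into $\mathcal B_T$ all sets of $j_w$ close terms with $w(R)=w$.

For (i) we use a weighted form of the count of cogent pairs in [10]. If $y\in T$ is not cogent, then some $R\in\Phi$ covers an outward neighbor of $y$. Such an $R$ is close, and it can play this role for at most a $2^{-w(R)}$ fraction of the points of $T$. If $T$ is bad, at least half of its points are not cogent. Thus
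$$\sum_{R\in\Phi\text{ close}}2^{-w(R)}\ge\frac12.$$
On the other hand, $\sum_w(j_w-1)2^{-w}\le\frac14+\frac18<\frac12$. So for some $w$, the formula $\Phi$ contains at least $j_w$ close terms with $w(R)=w$.

For (ii), the number of close terms with $w(R)=w$ is at most $(n+1)2^{n-d}\binom dw2^w$. Multiplying this by $p$ gives $\nu2^w\beta_w$, where
$$\nu=(n+1)2^np=O(n^2\lambda),\qquad\beta_w=\binom dw2^{-d}\le1.$$
The values $w\le2$ therefore contribute $O(n^2\nu2^{-d})$ to the sum. Since $j_w\ge2^w/(8d)$, a value $w\ge3$ contributes at most
$$\frac{(\nu2^w\beta_w)^{j_w}}{j_w!}\le(8ed\nu\beta_w)^{j_w}.\tag{3}$$

For large $n$ we have $8ed\nu\le1/2$. If $j_w\ge d+2$, then (3) is at most $8ed\nu\,2^{-d}$. Otherwise $2^w<8d^2$, so $\binom dw^2\le d^{2\log(8d^2)}=O(2^d)$, and hence $\beta_w^{j_w}\le\beta_w^2=O(2^{-d})$. In both cases (3) is $O(n\nu2^{-d})$. Summing over $w$ gives $O(n^2\nu2^{-d})=O(n^4\lambda2^{-d})$. □

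**Lemma 9.** *Assume $(G_s)$, with $s\ge1$. Then $\mathbf EW=O(n^5\lambda s)$, and*
$$\mathrm{ATD}(\mathcal D_{\le s})\le\left(\frac{2n}3+2+O(n^5\lambda)\right)s.$$

*Proof.* Consider a triple $(T,x,z)$ counted by $W(f)$. Choose $B\in\mathcal B_T$ with $B\subseteq\Phi$, and write $z=x^I$. For each $i\in I$ the point $z^i$ is positive, by visibility, so it lies in some $R_i\in\Phi$. The $R_i$ are distinct, since a subcube containing two neighbors of $z$ also contains $z$. Let $J$ be the set of $i\in I$ with $R_i\in B\cup\{T\}$. Then $|J|\le|B|+1$.

We sum over all possible choices of these objects. Given $T$ and $B$, there are $2^{\dim T}$ choices for $x$ and at most $(n+1)^{|B|+1}$ choices for $J$. If $|I\setminus J|=r$, there are at most $\binom nr$ choices for $I\setminus J$. These choices determine $z$, after which each $R_i$ with $i\in I\setminus J$ can be chosen in at most $2^n$ ways.

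Such a choice names $1+|B|+r$ distinct terms, all of which must belong to $\Phi$. By Lemma 7,
$$\mathbf EW\le\sum_T2^{\dim T}\sum_{B\in\mathcal B_T}p^{|B|+1}\sum_{r=0}^n\binom nr(2^nq)^r.$$
The innermost sum is at most $e^{2n\lambda}\le2$. Lemma 8 now gives $\mathbf EW=O(3^np\,n^4\lambda)=O(n^5\lambda s)$.

For the second claim, teach $f\in\mathcal D_s$ with $S(f)$, and teach every other function with all $2^n$ points. By (2) and Lemma 7, the expected number of examples is at most
$$q\sum_T(|T|+2)+\mathbf EW+2^nq\le(1+6n\lambda)\left(\frac{2n}3+2\right)s+O(n^5\lambda s)+2\lambda.\tag{4}$$
This is the stated bound. □

**Small teaching sets force growth.** If a new term avoids a teaching set for $f$, then $f$ can be recovered after that term has been added. This lets us count distinct functions without knowing that their formulas are unique.

**Lemma 10.** *The condition $(G_s)$ holds for all $s\le(3/2)^n/n^6$.*

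*Proof.* We have $a_0=1$ and $a_1=3^n+1$, so $(G_1)$ holds. Assume $(G_s)$, where $s+1\le(3/2)^n/n^6$. The constants in Lemma 9 are absolute, so $\mathrm{ATD}(\mathcal D_{\le s})\le ns$ once $n$ exceeds an absolute constant. Let $\delta(f)$ be the fraction of points that are positive for $f$. Each point lies in $2^n$ terms, so Lemma 7 gives $\mathbf E\delta\le2^nq\le2\lambda$.

For each $f\in\mathcal D_{\le s}$, fix a smallest teaching set $S_f$ with respect to $\mathcal D_{\le s}$. Call a pair $(f,T)$ *admissible* if the term $T$ misses $S_f$ and has a cogent point with respect to $f$.

Fix $f$ and choose $T$ uniformly. The first condition fails with probability at most $(2/3)^n|S_f|$. A uniform point of $T$ is uniform in the cube, so it has a positive neighbor with probability at most $n\delta(f)$. This bounds the probability that the second condition fails. Averaging over $f$, the number of admissible pairs is at least
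$$3^na_s(1-n\lambda-2n\lambda)=3^na_s(1-3n\lambda).$$

Map an admissible pair $(f,T)$ to $(h,T)$, where $h=f\vee T\in\mathcal D_{\le s+1}$. This map is injective. Indeed, if $f'\in\mathcal D_{\le s}$ and $f'\vee T=f\vee T$, then $f'$ agrees with $f$ outside $T$. In particular it agrees with $f$ on $S_f$, and so $f'=f$.

A cogent point $y$ of $T$ with respect to $f$ remains cogent with respect to $h$. By Lemma 5, $T$ is the only prime implicant of $h$ that covers $y$, and hence $T\in\Phi(h)$. So each $h$ arises from at most $s+1$ admissible pairs, and
$$(s+1)a_{s+1}\ge3^na_s(1-3n\lambda).$$
Since $1/(1-3n\lambda)\le1+6n\lambda_{s+1}$, this gives $(G_{s+1})$. □

As $\lambda\le n^{-6}$, Lemmas 9 and 10 prove the upper bound in Theorem 2(a). If $s>(3/2)^n/n^6$, then $2^n=O(s^{1.71})$, because $\log_{3/2}2<1.71$. We obtain:

**Corollary 1.** *For every $s\ge1$, $\mathrm{ATD}(\mathcal D_{\le s})=O(ns+s^{1.71})$.*

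### 4.4 Sharpness of the bound

Lemmas 7 and 9 now hold throughout our range. By Lemma 7,
$$\mathbf E\sum_{T\in\Phi}(|T|+2)\ge(n+2)s(1-q)-q\sum_T\dim T\ge\left(\frac{2n}3+2-O(n^2\lambda)\right)s.\tag{5}$$

A *side* of a term $T$ is a subcube obtained by negating one of its literals. The $|T|$ sides are disjoint from each other and from $T$.

If $T\in\Phi(f)$, then every teaching set for $f$ meets every side of $T$. To see this, delete the corresponding literal from $T$. The new function lies in $\mathcal D_{\le s}$. It differs from $f$ because $T$ is prime, and it differs only within that side.

**Proof of the lower bound in Theorem 2(a).** A given point lies in a side of exactly $n2^{n-1}$ terms. Let $J=\lceil3n/\log(1/\lambda)\rceil$. By Lemma 7, the probability that some point lies in sides of $J$ terms of $\Phi$ is at most
$$2^n(n2^{n-1}q)^J\le2^n(n\lambda)^J\le2^n\lambda^{5J/6}\le2^{-n}.$$
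Outside this event, $TD(f)\ge\frac1J\sum_{T\in\Phi}|T|$. The sum never exceeds $ns$, so (5) gives $\mathbf E\,TD(f)=\Omega(ns/J)$. Since $\log(1/\lambda)\le n$, this is $\Omega(s\log(1/\lambda))$. □

**Proof of Theorem 2(b).** Here $\lambda=2^{-\Omega(n)}$, so Lemma 9 gives the upper bound. For the lower bound, choose a constant $\eta>0$ with $(\theta-\varepsilon)\varphi^{2\eta}<\theta$. Call a term *typical* if $1\le\dim T\le(1/3+\eta)n$. Call $T\in\Phi$ *solitary* if it is good, typical, and at distance at least 3 from every other typical term of $\Phi$.

A teaching set must contain two points of each solitary term $T$. Otherwise we could shrink $T$ to a single point while remaining consistent with the examples. This would change the function, since $T$ has two distinct cogent points that no other term covers.

Counting the sides as well, a teaching set has at least $|T|+2$ points within distance 1 of $T$. These neighborhoods are disjoint for different solitary terms. By (5), it now suffices to show that the expected number of terms of $\Phi$ that are not solitary is $2^{-\Omega(n)}s$.

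The expected number of bad terms is at most $\mathbf EW=2^{-\Omega(n)}s$. By Fact 1 and Lemma 7, the expected number of terms that are not typical is at most $q(2^n+3^ne^{-2\eta^2n})=2^{-\Omega(n)}s$.

It remains to count ordered pairs of typical terms at distance at most 2. Give a pair $(T,T')$ the weight $\varphi^{-\dim T-\dim T'}$. At a single variable, the seven patterns without a conflict have total weight
$$2+4\varphi^{-1}+\varphi^{-2}=3\varphi.$$
So the pairs with at most two conflicts have total weight $O(n^2(3\varphi)^n)$. A pair of typical terms has weight at least $\varphi^{-(2/3+2\eta)n}$. By Lemma 7, the expected number of pairs of distinct typical terms of $\Phi$ at distance at most 2 is therefore
$$O\!\left(q^2n^2(3\varphi^{5/3+2\eta})^n\right)=O\!\left(n^2s^2(\varphi^{2\eta}/\theta)^n\right)=2^{-\Omega(n)}s.\qquad\square$$

**Proof of Theorem 2(c).** Two terms at distance 2 can share negative examples. We show that a constant fraction of the terms can be paired in this way.

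*A sparse graph of possible partners.* For $|d-n/3|\le\sqrt n$, let $V_d$ be the set of terms of dimension $d$. By Chebyshev's inequality these sets contain at least $\frac79\cdot3^n$ terms in total. Join two terms of $V_d$ if their distance is exactly 2. By symmetry this graph is regular, say of degree $\Delta_d$.

Let $b=\lfloor2n/(3\varphi^2)\rfloor$. Starting from a term of $V_d$, we may negate two fixed literals, delete $b$ others, and add $b$ literals on variables that were absent. Hence
$$\Delta_d\ge\binom db2^b\binom{n-d-2}b=\varphi^{3d-b}\,\varphi^{n-d+b}\,2^{o(n)}=(3/\theta)^n2^{o(n)}.$$
The middle step is Stirling's formula. It uses $b/d\to2\varphi^{-2}=1-\varphi^{-3}$ and $b/(n-d)\to\varphi^{-2}=1-\varphi^{-1}$.

Since $s\ge(\theta+\varepsilon)^n$, the degree $\Delta_d$ exceeds $r=\lfloor3^n/(4s)\rfloor$. Apply Fact 2 on each $V_d$ and keep the $r$ largest matchings, which have at least $r|V_d|/4$ edges in total. Let $H$ be the resulting graph on the set of all terms. It has maximum degree at most $r$, and its number of edges $e(H)$ lies between $r3^n/6$ and $r3^n/2$.

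*A large matching.* Draw $s$ independent uniform terms $T_1,\dots,T_s$, and let $Z$ be the size of a largest matching of $H$ among them. Consider the pairs $a<a'$ such that $T_aT_{a'}$ is an edge and no term with a third index is adjacent to either end. These pairs form a matching, so
$$\mathbf EZ\ge\binom s2\frac{2e(H)}{9^n}\left(1-\frac{2sr}{3^n}\right)\ge(1-o(1))\frac s{48}.$$
Changing one term changes $Z$ by at most 1. By Fact 1, $\Pr[Z<s/100]=e^{-\Omega(s)}$.

We transfer this estimate to $\Phi(f)$. For every set $B$ of $s$ terms, $(G_s)$ gives
$$\Pr[\Phi(f)=B]\le\frac1{a_s}\le\prod_{t=1}^sq_t\le e^{6n\lambda s}\,\frac{s!}{3^{ns}}.$$
The last fraction is the probability that the independent draws produce $B$, and $6n\lambda s=o(s)$. So with probability $1-o(1)$, we have $f\in\mathcal D_s$ and $\Phi(f)$ contains a matching of $H$ with at least $s/100$ edges.

*The saving.* For each edge $TT'$ of $H$, with conflicts at $i$ and $j$, fix in advance a point $y\in T$ with $y^{\{i,j\}}\in T'$. Consider these two points and their antipodes in $T$ and $T'$ respectively. They have at most $4n$ outward neighbors, none of which lies in $T\cup T'$.

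Call the edge *spoiled* if $T,T'\in\Phi$ and a third term of $\Phi$ covers one of these neighbors. By Lemma 7, the expected number of spoiled edges is at most
$$e(H)\cdot4n2^n\cdot q^3=O(n\lambda s)=o(s).$$

For an unspoiled edge of the matching, both terms are good, and we may take $y_T=y$ and $y_{T'}=y^{\{i,j\}}$ in Lemma 6. The negative examples $y^i$ and $y^j$ then serve both terms, which saves two examples relative to (2). The expected total saving is at least $(1/50-o(1))s$. Subtracting this from (4) gives $\mathrm{ATD}(\mathcal D_{\le s})\le(2n/3+1.99)s$ for large $n$. □

It remains open whether $\mathrm{ATD}(\mathcal D_{\le s})=O(ns)$ for $(3/2)^n/n^6<s<2^n/n$; for larger $s$ that bound is trivial. For monotone DNF, it would be interesting to close the doubly logarithmic gap in Theorem 1(b), and to find the order between the ranges of parts (b) and (c).
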